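\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{parskip, enumitem, fullpage, hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\wO}{\widetilde{\mathcal{O}}}
\newcommand{\accept}{\mathrm{accept}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\xs}{x_\star}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Minimax Rate of ROI Maximization\\with Capped Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how fast one can learn when to abandon an inconclusive sequential test, if the goal is to maximize Return On Investment (ROI) over $N$ tests. Cesa-Bianchi, Cesari, Mansour, and Perchet proved a rate of order $N^{-1/3}$ and conjectured that it is optimal. We show that, for binary observations and any symmetric concave stopping boundary of at most polylogarithmic initial width and moderate slope, the minimax rate is $N^{-1/2}+\beta^{2/3}N^{-1/3}$ up to logarithmic factors. Here $\beta=\E_0[2^{-\tau}]$, and $\tau$ is the duration of the uncapped test on a fair coin. We also find the optimal gap-dependent rate. The conjectured exponent is therefore correct for every fixed boundary, but it is never correct for the Hoeffding policies that motivated the problem, whose boundary widens with $N$. For these, the exponent moves continuously from $1/3$ to $1/2$ as the confidence constant grows. At the standard constant, the rate is $N^{-1/2}$ and no oversampling is needed.
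\end{abstract}

\section{Introduction}

A company that screens many ideas with sequential tests must choose how long a test may remain undecided. A short limit discards good ideas, and a long one wastes samples on ideas of little value. Cesa-Bianchi, Cesari, Mansour, and Perchet \cite{CCMP} formalized the problem of learning the limit that maximizes accepted value per sample, or ROI. In this paper, we find how much their guarantees can be improved for capped early-stopping rules, the main example of their theory.

\paragraph{A motivating example.}
Suppose that an innovation is tested on one user at a time, with outcome $\pm1$. The test stops when the average of the first $d$ outcomes reaches
\begin{equation}\label{e:hoeff}
  \pm\, c\sqrt{\ln(KN/\delta)/d}
\end{equation}
or when $d$ reaches a cap $k\le K$. The innovation is accepted only if the upper threshold was reached. These are the policies in \cite[Eq.~(4)]{CCMP}. Over $N$ innovations, the CAPE algorithm of \cite{CCMP} approaches the ROI of the best cap at rate $\wO\bigl(\min\{K/N^{1/3},\,K^3/(\Delta^2N)\}\bigr)$, where $\Delta$ is the gap between the two best caps.

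The exponent $1/3$ comes from selection bias. The samples that led to a decision do not, in general, yield an unbiased estimate of its reward, so CAPE pays for extra ones. Its authors conjectured that the exponent is optimal.

\paragraph{The model.}
We keep the protocol of \cite{CCMP} and replace \eqref{e:hoeff} by a general two-sided concave boundary. The boundary is known, the distribution of the values of the innovations is unknown and arbitrary, and the learner competes with the best cap.

\paragraph{Challenges.}
Knowing that the bias is nonzero does not determine the rate. We need to know how small it can be made by an estimator of bounded variance that sees only a stopped sample path. For a matching lower bound, we cannot design the policies, because they are given. We must find a value distribution under which a cap with nearly the largest bias is almost optimal, while all longer caps, which would reveal that bias, are costly to run.

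\paragraph{Main contributions.}
Let $\tau$ be the duration of the uncapped test, and let $\beta=\E_0[2^{-\tau}]$, where the expectation is for an innovation of value zero. We first show that $\beta$ is essentially the smallest bias achievable without extra samples, and that an estimator of bounded variance achieves it (Theorem~\ref{t:bias}). We then give an algorithm (Theorem~\ref{t:upper}) that converges at rate
\begin{equation}\label{e:rate}
  \min\left\{\frac{1}{N^{1/2}}+\frac{\beta^{2/3}}{N^{1/3}},\ \ \frac{1}{\Delta N}+\frac{\beta^2}{\Delta^2N}\right\}
\end{equation}
up to powers of $\ln N$. The bound does not depend on $K$, which may be infinite. Our main result is that no algorithm does better (Theorem~\ref{t:lower}).

For a fixed boundary, $\beta$ is a positive constant, and the conjecture of \cite{CCMP} follows. For the boundary \eqref{e:hoeff} with $K/\delta=N^{o(1)}$, the optimal rate is instead
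\[
  N^{-\min\{1/2,\ (1+2\kappa c^2)/3\}+o(1)},\qquad \kappa=1.3822\ldots
\]
(Corollary~\ref{c:hoeff}). Thus every exponent between $1/3$ and $1/2$ is the true one for some $c$.

\paragraph{Limitations.}
We use $\pm1$ observations, as in the formal setting of \cite{CCMP}, and our proofs depend on this. The lower bound loses a power of the shortest possible test length, which is logarithmic for \eqref{e:hoeff}. We have not optimized constants or powers of logarithms, and they are large.

\section{Related Work}

The closest work is \cite{CCMP}, which introduced the setting, the use of oversampling, and the observation that optimal policies have expected cost at most the inverse of their ROI. Its upper bounds cover arbitrary nested policies, while ours use the structure of capped tests. It proves that unbiased estimation is impossible for a one-sample policy, but gives no lower bound on the rate. We are not aware of a later published one.

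\paragraph{Bandits with restarts.}
Cayci, Eryilmaz, and Srikant \cite{CES} learn when to interrupt tasks so as to maximize reward per unit time. They exploit, as we do, that a late cutoff is informative about earlier ones. In their model the reward of a completed task is observed, so the terms of \eqref{e:rate} involving $\beta$ do not arise.

\paragraph{Costly information.}
The exponents $1/2$ and $1/3$ are familiar from partial monitoring \cite{BFPRS} and feedback graphs \cite{ACDK}, and a sum of two such rates appears for bandits with paid observations \cite{SBCA}. The last step of our lower bound is the usual argument for these problems. The difference is that here the amount of hidden information is not an input of the model, and has to be computed from the boundary. Our algorithm combines the standard techniques of optimism and elimination \cite{LS}.

\paragraph{Estimation after stopping and selection.}
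Estimating a monomial by counting lattice paths is due to Girshick, Mosteller, and Savage \cite{GMS}. DeGroot \cite{DeG} studied which polynomials have unbiased estimators under bounded sampling plans. Our rewards can have a degree that is too large by one, and we also need to bound the size of the estimators. Correcting a selected sum by counting observations that just missed the threshold is in the spirit of Robbins' $u,v$ method \cite{Rob}.

\paragraph{Polynomial approximation.}
Using best approximation for upper bounds and moment matching for lower bounds is a standard method in functional estimation \cite{LNS,CL}. For mixtures of binomials with a fixed number of trials, see \cite{TKV,VKVK}. The latter paper also expands Chebyshev polynomials in the Bernstein basis. In our problem, early stopping makes part of that basis impossible to observe directly.

\section{Setting and Notation}\label{s:setting}

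In each of $N\ge2$ tasks, a value $x$ is drawn independently from an unknown distribution $\mu$ on $[-1,1]$ and is never revealed. Given $x$, the samples $X_1,X_2,\ldots$ are i.i.d., equal to $1$ with probability $p=(1+x)/2$ and to $-1$ with probability $q=(1-x)/2$. We write $\P_x$ for their law and $S_d=X_1+\dots+X_d$.

A \textsl{boundary} with \textsl{initial width} $m\ge3$ is a nondecreasing, concave, differentiable function $B$ on $[m,\infty)$ with $B(m)=m$ and $B'(m)\le3/4$. We set $B(d)=m$ for $d<m$, and
\[
  \tau=\inf\{d:|S_d|\ge B(d)\},\qquad \beta=\E_0\bigl[2^{-\tau}\bigr]\quad(\text{with }2^{-\infty}=0).
\]
The policy $\pi_k$ with \textsl{cap} $k$ draws $\tau_k=\min\{\tau,k\}$ samples and accepts if $S_{\tau_k}\ge B(\tau_k)$. The admissible caps are the positive integers $k\le K$, where $2\le K\le\infty$. The rule \eqref{e:hoeff} has $B(d)=\sqrt{md}$ with $m=c^2\ln(KN/\delta)$. Wald's symmetric test has $B(d)=m$.

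The expected reward, cost, and ROI of $\pi_k$ are
\[
  r_k=\int f_k\,d\mu\quad\text{where } f_k(x)=x\,\P_x(\pi_k\text{ accepts}),\qquad c_k=\E[\tau_k],\qquad \rho_k=r_k/c_k .
\]
Let $\rho=\sup_k\rho_k$. Since $\rho_1=\rho_2=0$, we have $\rho\in[0,1]$. The \textsl{gap} is $\Delta=\rho-\sup_{k\ne k^\star}\rho_k$ if an optimal cap $k^\star$ exists, and $\Delta=0$ otherwise.

Before each task, the agent picks a cap, possibly at random, and may also commit to rejecting. It may \textsl{oversample}, that is, draw extra samples (finitely many in expectation) that are paid for but do not affect the current decision. Its performance is measured by
\[
  R_N=\rho-\frac{\E[\text{total value accepted}]}{\E[\text{total number of samples}]} .
\]
To state our rates, we define
\[
  \eta=\max\bigl\{N^{-1/2},\,\beta^{2/3}N^{-1/3}\bigr\},\qquad \psi(\e)=\frac1{\e N}+\frac{\beta^2}{\e^2N}.
\]
Since $\eta\le\psi(\eta)\le2\eta$, the quantity $\psi(\max\{\Delta,\eta\})$ is within a factor $2$ of \eqref{e:rate}. The letter $C$ denotes absolute constants that may change from line to line, and $\|\cdot\|$ is the supremum norm on $[-1,1]$.

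\paragraph{States and paths.}
The test is in \textsl{state} $(a,b)$ after $a$ positive and $b$ negative samples. The state is \textsl{interior} if $|a-b|<B(a+b)$. A path from $(0,0)$ is \textsl{live} if all its states, except possibly the last, are interior. Let $M(a,b)$ be the number of live paths ending at $(a,b)$.

For $b\ge0$, let $s_b$ be the least integer $s$ with $s\ge B(s+2b)$, and put
\[
  a_b=s_b+b,\qquad d_b=s_b+2b,\qquad W_b=M(a_b,b).
\]
Because $B$ is nondecreasing and $\frac34$-Lipschitz, acceptance can only occur through a positive step from the interior state $(a_b-1,b)$ to $(a_b,b)$, for some $b$. Moreover, $s_0=\lceil m\rceil$, $s_b=\lceil B(d_b)\rceil$, $s_{b+1}\ge s_b$, and $d_{b+1}\ge d_b+2$.

By symmetry, $\beta=2\sum_bW_b4^{-d_b}$. At most $m$ terms have $d_b\le2m$, and the others contribute at most $4^{-m}\le4W_04^{-d_0}$ to $\beta$. Hence
\begin{equation}\label{e:betamax}
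  \beta\le4m\max_{b:\,d_b\le2m}W_b4^{-d_b}.
\end{equation}

\section{Competing Against Capped Tests (BOCE)}

We first estimate the reward of a policy from its own samples. We then use a limited amount of oversampling to remove the remaining bias.

\paragraph{Near misses.}
Since $x=1-2q$,
\begin{equation}\label{e:decomp}
  f_k(x)=\P_x(\pi_k\text{ accepts})-2\sum_{b:\,d_b\le k}W_b\,p^{a_b}q^{b+1}.
\end{equation}
The $b$-th summand is the probability of a \textsl{near miss}: the test reaches $(a_b-1,b)$ and then sees $-1,+1$. If $d_b<k$, the policy observes whether this happens. Only a summand with $d_b=k$ is out of reach, and we approximate it by a polynomial of lower degree.

\begin{theorem}\label{t:bias}
For every $k$ there is a function $Y_k$ of the samples drawn by $\pi_k$ with the following properties. For all $x$ and all integers $t\ge0$, $\P_x(|Y_k|\ge C+2t)\le2^{-t}$. The bias $e_k(x)=f_k(x)-\E_x[Y_k]$ is a polynomial of degree at most $k+1$, and
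\[
  \|e_k\|\le\min\bigl\{\beta,\ 2^{1-k^{1/3}}\bigr\}.
\]
Conversely, for some $k\le2m$, every function of the samples drawn by $\pi_k$ has absolute bias at least $\beta/(4m)$ at some $x$.
\end{theorem}

The proof is in Appendix~\ref{s:appbias}.

\paragraph{A small bias is cheap to remove.}
Extra samples need only be used to estimate $e_k$. By the next lemma, this can be done with noise of order $\beta$. Accuracy $\e$ then takes about $\beta^2/\e^2$ oversampled tasks.

\begin{lemma}\label{l:over}
If $e$ is a polynomial of degree at most $n$ and $D\ge n^4$, there is a polynomial $Q$ with $\|Q\|\le2\|e\|$ and $\E_x[Q(S_D/D)]=e(x)$ for all $x$.
\end{lemma}
\begin{proof}
The Bernstein operator $(\mathcal BQ)(x)=\E_x[Q(S_D/D)]$ maps the polynomials of degree at most $n$ into themselves. On this space, Markov's inequality $\|Q'\|\le n^2\|Q\|$ and Taylor's theorem give $\|\mathcal BQ-Q\|\le\|Q''\|/(2D)\le\|Q\|/2$. So $\mathcal B$ has an inverse of norm at most $2$.
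\end{proof}

\paragraph{Blocks and batches.}
Let $L=\lceil8\log_2(2N)\rceil$. We split the caps $k\le\min\{K,N\}$ into the nonempty \textsl{blocks} $I_i=\{k:2^{i-1}<k\le2^i\}$, $i\ge0$, and put $\Lambda_i=L2^{-i}$. Let $D=(L^3+1)^4$. For $k\le L^3$, let $Q_k$ be the polynomial that Lemma~\ref{l:over} associates with $e_k$.

Fix a large absolute constant $C_0$. A \textsl{batch of accuracy $\e\le1$} on a set $A\subseteq I_i$ does the following.
\begin{enumerate}[nosep]
\item It runs $\pi_{\max A}$ for $\lceil C_0L^3/\e^2\rceil$ tasks. For each $k\in A$, it sets $\hr_k$ and $\hc_k$ to the averages of $Y_k$ and $\tau_k$ over these tasks.
\item If $\e<4\beta$, it oversamples the first $\lceil C_0L\beta^2/\e^2\rceil$ of these tasks until each has at least $D$ samples. For each $k\in A$ with $k\le L^3$, it adds to $\hr_k$ the average of $Q_k(S_D/D)$ over the oversampled tasks.
\end{enumerate}
Algorithm~\ref{a:boce} chooses among blocks optimistically and eliminates caps within each block. Its initialization keeps it away from long caps when the optimal ROI is large.

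\begin{algorithm2e}
\LinesNumbered\DontPrintSemicolon\SetAlgoNoLine\SetAlgoNoEnd
\SetKwInput{kwInit}{Initialization}
\KwIn{boundary $B$, largest cap $K$, number of tasks $N$}
\kwInit{for each block, $A_i\gets I_i$, $\e_i\gets2$, $\ell_i\gets0$, $u_i\gets2\Lambda_i$}
\While{tasks remain (a batch is cut short if they run out)}{
  pick $i\in\argmax_ju_j$\;
  \If{$\e_i\le\eta$, or $\bigl(|A_i|=1$ and $\ell_i>(\ell_j+u_j)/2$ for all $j\ne i\bigr)$}{commit: run $\pi_{\max A_i}$ on all remaining tasks\;}
  halve $\e_i$ and run a batch of accuracy $\e_i$ on $A_i$\;
  $\ell_i\gets\max_{k\in A_i}(\hr_k-\e_i)/\hc_k$ and $u_i\gets\max_{k\in A_i}(\hr_k+3\e_i)/\hc_k$\;
  $A_i\gets\{k\in A_i:(\hr_k+\e_i)/\hc_k\ge\ell_i\}$\;
}
\caption{Blockwise Optimistic Cap Elimination (BOCE)\label{a:boce}}
\end{algorithm2e}

\begin{theorem}\label{t:upper}
For every boundary, every $K\le\infty$, and every $\mu$, Algorithm~\ref{a:boce} satisfies
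\[
  R_N\le C\ln^C(2N)\;\psi\bigl(\max\{\Delta,\eta\}\bigr),
\]
without knowing $\Delta$. If $\beta\le N^{-1/2}/8$, it never oversamples.
\end{theorem}
\begin{proof}[Proof sketch]
Some cap of order at most $L/\rho$ is within $2/N$ of optimal (Lemma~\ref{l:short}). The algorithm only visits blocks with $\rho\,2^i\le3L$, where the fluctuations of $\rho\tau_k$ are at most logarithmic. This removes the dependence on $K$. A batch of accuracy $\e$ loses $\wO(\e)$ per task (Lemma~\ref{l:inv}), and hence $\wO(1/\e+\beta^2/\e^2)$ in total, including its extra samples. No batch is finer than a constant times $\max\{\Delta,\eta\}$. The full proof is in Appendix~\ref{s:appupper}.
\end{proof}

\section{A Matching Lower Bound}

The quantity $\beta$ is defined by a fair coin, for which the relevant acceptance times are very unlikely. To show that it governs the rate, we need a value distribution for which one of those times is a good cap.

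\paragraph{A saddle point.}
There is a single value $\xs$ whose likely acceptance times all have nearly the largest bias. Define
\[
  J(z)=\ln2+\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z),\qquad
  \Gamma=\min_{d\in[m,\infty)}\,d\,J\bigl(B(d)/d\bigr).
\]

\begin{lemma}\label{l:saddle}
We have $2^{-8}e^{-\Gamma}\le\beta\le4m\,e^{-\Gamma}$. Moreover, there is $\xs\in[\sqrt3/2,\,1-2^{-15}]$ such that
\begin{enumerate}[nosep,label=(\roman*)]
\item $W_b4^{-d_b}\ge2^{-8}e^{-\Gamma}\,\P_{\xs}(\text{accept at time }d_b)$ for all $b$;
\item $\P_{\xs}(\tau>d)\le2^{2m-d}\,\P_0(\tau>d)$ for all integers $d\ge m$;
\item $\P_{\xs}(\pi_{4s_0}\text{ accepts})\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=B(d)/d$ and $F(d)=dJ(z)$. Then $F(m)=m\ln4$, $F(d)\ge d\ln2$, and for $d>m$,
\[
  F'(d)=\ln\bigl(2\sqrt{1-z^2}\bigr)+B'(d)\artanh z .
\]
Since $0\le B'\le3/4$, this is negative if $z>1-2^{-15}$ and positive if $z<\sqrt3/2$. So $F$ attains its minimum at some $d_\star>m$ with $F'(d_\star)=0$, and $\xs=B(d_\star)/d_\star$ lies in the stated interval. The function
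\[
  \Phi(d)=d\ln\bigl(2\sqrt{1-\xs^2}\bigr)+B(d)\artanh\xs
\]
is concave on $[m,\infty)$, with $\Phi(d_\star)=\Gamma$ and $\Phi'(d_\star)=0$. Hence $\Phi\le\Gamma\le m\ln4$ there.

For a path of length $d\ge m$, the likelihood ratio of $\P_{\xs}$ to $\P_0$ is $2^{-d}\exp\bigl(\Phi(d)+(S_d-B(d))\artanh\xs\bigr)$. At acceptance we have $S_d-B(d)<1$, and $\artanh\xs\le8\ln2$, which gives (i). On $\{\tau>d\}$ we have $S_d<B(d)$, which gives (ii).

By (ii), $\P_{\xs}(\tau>4s_0)\le1/64$. Under $\P_{\xs}$, the walk ever reaches $-s_0$ with probability $(q/p)^{s_0}<10^{-3}$. This proves (iii).

Summing (i) over $b$ and using (iii) gives the lower bound on $\beta$. The entropy bound on binomial coefficients gives $W_b4^{-d_b}\le\binom{d_b}{b}4^{-d_b}\le e^{-d_bJ(s_b/d_b)}\le e^{-\Gamma}$, since $J$ is increasing. The upper bound on $\beta$ now follows from \eqref{e:betamax}.
\end{proof}

\begin{theorem}\label{t:lower}
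There is an absolute constant $C$ such that the following holds for every boundary, every $K\ge4\lceil m\rceil$ (possibly infinite), every $N\ge2$, and every $\Delta\in[0,m^{-C}]$. For every agent, there is a distribution $\mu$ with gap at least $\Delta$ for which
\[
  R_N\ge m^{-C}\,\psi\bigl(\max\{\Delta,\eta\}\bigr).
\]
\end{theorem}
\begin{proof}[Proof sketch]
We place mass at $\xs$, which rewards waiting, and at $0$, which makes waiting costly. Moving mass from $-1$ to $1$ favors shorter caps. At a suitable point, a cap $k=d_b$ ties with a shorter one, and all longer caps are clearly worse (Lemma~\ref{l:hard}). Optimality forces $d_b$ to be a likely acceptance time for $\xs$, so $W_b4^{-k}$ is comparable to $\beta$.

The tie can be broken in two ways. Changing the mass at $1$ gives the terms of \eqref{e:rate} without $\beta$. Adding a Chebyshev density of amplitude $\xi$ changes $r_k$ by about $\xi\beta$, and leaves the law of the first $k$ samples unchanged. Detecting it takes about $\xi^{-2}$ tasks with more than $k$ samples, which gives the terms with $\beta$. The full proof is in Appendix~\ref{s:applower}.
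\end{proof}

\paragraph{Back to Hoeffding policies.}
For $B(d)=\sqrt{md}$, the substitution $z=\sqrt{m/d}$ gives
\[
  \Gamma=\kappa m,\qquad \kappa=\min_{0<z\le1}J(z)/z^2=1.3822\ldots
\]
Combining this with Lemma~\ref{l:saddle} and Theorems~\ref{t:upper} and~\ref{t:lower} settles the motivating example.

\begin{corollary}\label{c:hoeff}
Fix $c>0$, and suppose that $m=c^2\ln(KN/\delta)\ge3$ and $K\ge4\lceil m\rceil$. Up to powers of $\ln(KN/\delta)$, the minimax value of $R_N$ for the policies \eqref{e:hoeff} is
\[
  N^{-1/2}+N^{-1/3}\,(KN/\delta)^{-2\kappa c^2/3}.
\]
If $K/\delta=N^{o(1)}$, the exponent equals $1/2$ exactly when $c\ge1/(2\sqrt\kappa)=0.425\ldots$. If $c>1/\sqrt{2\kappa}=0.601\ldots$ and $N$ is large, the optimal rate is attained without oversampling.
\end{corollary}

The last case includes $c=\sqrt2$, the constant given by Hoeffding's inequality for $\pm1$ samples.

Other boundaries are equally easy to treat. For Wald's test, $\Gamma=m\ln(2+\sqrt3)$. For any boundary with significance level $\P_0(\tau<\infty)\le\alpha$, we have $\beta\le2^{-s_0}\alpha\le\alpha^2$. So level $N^{-1/8}$ already guarantees the rate $\wO(N^{-1/2})$.

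\section{Conclusions and Open Problems}

For capped two-sided tests, the cost of never observing rewards is measured by the single number $\E_0[2^{-\tau}]$. It determines the worst-case and gap-dependent rates, and the number of caps plays no role once it exceeds $4\lceil m\rceil$.

We do not know what replaces this number for general bounded observations, or for tests that also stop early for futility. It would also be interesting to find the rate when oversampling is forbidden and $\beta$ is much larger than $N^{-1/2}$.

\appendix

\section{A Technical Lemma for Theorem~\ref{t:bias}}\label{s:appbias}

The following lemma handles the last summand of \eqref{e:decomp}.

\begin{lemma}\label{l:last}
Let $k=d_b$, and write $a=a_b$, $s=s_b$, $W=W_b$, and $\gamma=W2^{-k}=\P_0(\text{accept at time }k)$. There is a function $F$ of the samples drawn by $\pi_k$ such that $|F|\le C$ and, for all $x$,
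\[
  \bigl|Wp^aq^{b+1}-\E_x[F]\bigr|\le\tfrac12\min\{\beta,\ \gamma2^{-s}\}.
\]
\end{lemma}
\begin{proof}
For a polynomial $P$, let $\|P\|_*\in[0,\infty]$ be the least value of $\max|F|$ over the functions $F$ of the samples drawn by $\pi_k$ with $\E_x[F]=P(x)$ for all $x$. This quantity is homogeneous, subadditive, and unchanged when $p$ and $q$ are exchanged. Using the indicator of reaching $(u,j)$ by a live path, we get
\begin{equation}\label{e:count}
  \|p^uq^j\|_*\le1/M(u,j)\qquad\text{if }u+j\le k.
\end{equation}

\textbf{Step 1: a telescoping family.}
For $0\le j\le k+1$, let $t_j=(-1)^jp^{k+1-j}q^j$. Our target is $\pm Wt_{b+1}$, and
\[
  t_j-t_{j+1}=(-1)^jp^{k-j}q^j .
\]
At any fixed time, $M$ is an even function of the sum $S$ and is nonincreasing in $|S|$. Indeed, both properties are preserved by restricting to a symmetric interval and by adding neighboring values. Thus $M(k-j,j)\ge W$ for $b\le j\le a$. The events of reaching these states at time $k$ are disjoint, so
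\begin{equation}\label{e:window}
  \|W(t_j-t_{j'})\|_*\le1\qquad\text{for }b\le j,j'\le a+1 .
\end{equation}
It suffices to find a probability vector $\omega$ such that $P=W\sum_j\omega_jt_j$ satisfies
\[
  \|P\|\le\tfrac12\min\{\beta,\gamma2^{-s}\}\qquad\text{and}\qquad\|Wt_{b+1}-P\|_*\le C.
\]
We will use the bounds $\beta\ge4^{-s_0}$ and $\beta\ge\gamma2^{-k}$.

\textbf{Step 2: the case $b\ge3s$.}
Take $\omega_{b+i}=\binom{s+1}i2^{-s-1}$ for $0\le i\le s+1$. The second requirement follows from \eqref{e:window}. For the first, $P=W(-pq)^b(x/2)^{s+1}$ and $|x|(1-x^2)^3\le1/4$, so
\[
  |P(x)|=\tfrac\gamma2(1-x^2)^b|x|^{s+1}\le\tfrac\gamma2\,4^{-s}.
\]

\textbf{Step 3: the case $b<3s$.}
Let $n$ be the least integer with the parity of $k$ such that $n\ge\max\{s,\min\{k,2s_0\}\}$. Then $s\le n\le k$. Put $v=(k-n)/2$ and
\[
  \omega_{v+i}=\binom{2n+2}{2i}2^{-2n-1},\qquad0\le i\le n+1 .
\]
The Chebyshev polynomial $T_{n+1}$ satisfies $T_{n+1}(x)=\sum_i\binom{2n+2}{2i}p^{n+1-i}(-q)^i$. To see this, put $p=\cos^2\vartheta$ and expand $\cos((2n+2)\vartheta)$. Therefore
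\[
  P=W(-pq)^v\,2^{-2n-1}T_{n+1},\qquad\|P\|\le\tfrac\gamma2\,2^{-n}.
\]
Since $n\ge s$, and either $n=k$ or $n\ge2s_0$, the first requirement holds. If $n=s$, the second follows from \eqref{e:window}.

Assume from now on that $n>s$. Then $s<2s_0$, $n\le2s_0+1$, and $k<14s_0$. Now $\omega$ has two symmetric tails outside $[b,a+1]$. By \eqref{e:window}, telescoping, and symmetry,
\begin{equation}\label{e:tails}
  \|Wt_{b+1}-P\|_*\le1+2\Sigma,\qquad
  \Sigma=\sum_{l=v}^{b-1}\Bigl(\sum_{j\le l}\omega_j\Bigr)\,W\,\|p^{k-l}q^l\|_* .
\end{equation}

\textbf{Step 4: states beyond the boundary.}
Let $\phi(u,j)=\binom{u+j}jp^uq^j$. We claim that
\begin{equation}\label{e:beyond}
  \|\phi(u,j)\|_*\le Ck\,3^{\max\{0,\,u-j-s_0\}}\qquad\text{if }u\ge j\text{ and }u+j\le k .
\end{equation}
First let $u-j\le s_0$. A path to $(u,j)$ is live if it stays in $(-s_0,s_0)$ before its end. By the ballot theorem, a fraction at least $1/k$ of the paths to $(u,j)$ stay below $s_0$ before their end. By reflection, the fraction that touch $-s_0$ is
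\[
  \binom{u+j}{j-s_0}\Big/\binom{u+j}{j}\le\Bigl(\frac j{j+s_0}\Bigr)^{s_0}\le(7/8)^{s_0}.
\]
This is at most $1/(2k)$ once $s_0$ exceeds an absolute constant. For smaller $s_0$, $k$ is bounded and $M(u,j)\ge1$ (alternate signs, then go up). In both cases $M(u,j)\ge\binom{u+j}j/(Ck)$, and \eqref{e:count} gives the claim.

For $u-j>s_0$, the identity $p=1-q$ gives
\[
  \phi(u,j)=\frac{u+j}u\,\phi(u-1,j)-\frac{j+1}u\,\phi(u-1,j+1).
\]
The two fractions are at most $2$ and $1$. So \eqref{e:beyond} follows by induction on $u-j$.

\textbf{Step 5: summing the tails.}
Write $l=v+i$ in \eqref{e:tails}, so that $k-2l=n-2i>s_0$. In this range $\omega$ is increasing. By Vandermonde's identity and the log-concavity of binomial coefficients, $\binom{2n+2}{2i}\le4\binom{2n}{2i}\le4(n+1)\binom ni^2$. Hence
\[
  \sum_{j\le l}\omega_j\le Ck\binom ni^24^{-n}.
\]
Next, $W\le\binom kb$, and each factor in the following products is at least $1$, so
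\[
  \frac{W}{\binom kl}\le\prod_{h=i}^{b-v-1}\frac{n-h+v}{h+1+v}\le\prod_{h=i}^{b-v-1}\frac{n-h}{h+1}\le\frac{2^n}{\binom ni}.
\]
Together with \eqref{e:beyond}, these bounds give
\[
  \Sigma\le Ck^2\sum_{i=0}^n\binom ni2^{-n}3^{n-2i-s_0}=Ck^2\,(5/3)^n\,3^{-s_0}\le Cs_0^2\,(25/27)^{s_0}\le C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bias}]
Let $E_b$ be the event that the walk reaches $(a_b-1,b)$ by a live path and the next two samples are $-1,+1$. Then $\P_x(E_b)=W_bp^{a_b}q^{b+1}$. The state $(a_b-1,b+1)$ is interior, so $\pi_k$ observes $\I\{E_b\}$ whenever $d_b<k$. Define
\[
  Y_k=\I\{\pi_k\text{ accepts}\}-2\sum_{b:\,d_b<k}\I\{E_b\}-2F,
\]
where $F$ is given by Lemma~\ref{l:last} if $k$ is one of the times $d_b$, and $F=0$ otherwise.

Let $Z=\sum_b\I\{E_b\}$. The events $E_0,\ldots,E_{b-1}$ are determined by time $d_b-1$. So the probability that $E_b$ is the $(t+1)$-th near miss is $q$ times the probability of accepting at time $d_b$ after exactly $t$ near misses. Summing over $b$ gives $\P_x(Z\ge t+1)\le\P_x(Z=t)$. Hence $\P_x(Z\ge t)\le2^{-t}$, which proves the tail bound.

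By \eqref{e:decomp}, $e_k=0$ unless $k=d_b$ for some $b$. In that case, with the notation of Lemma~\ref{l:last}, $\|e_k\|\le\min\{\beta,\gamma2^{-s}\}$. Acceptance at time $k$ requires staying in $(-s,s)$ for $k-1$ steps. From any starting point, a fair walk leaves this interval in expected time at most $s^2$. Thus $\gamma\le2^{-\lfloor(k-1)/(2s^2)\rfloor}$, and $\gamma2^{-s}\le2^{1-s-k/(2s^2)}\le2^{1-k^{1/3}}$.

Finally, any function of at most $k$ samples has as its mean a polynomial of degree at most $k$. For $k=d_b$, its bias therefore has degree $k+1$ and leading coefficient $(-1)^bW_b2^{-k}$. By Chebyshev's theorem, a monic polynomial of degree $k+1$ has norm at least $2^{-k}$. So the bias has norm at least $W_b4^{-k}$, and the converse follows from \eqref{e:betamax}.
\end{proof}

\section{Technical Lemmas for Theorem~\ref{t:upper}}\label{s:appupper}

In this section $y^+=\max\{y,0\}$, and $\wO$ hides only absolute constants and powers of $L$.

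\begin{lemma}\label{l:short}
There are a block $i^\circ$ and a cap $k^\circ$ of largest ROI within $I_{i^\circ}$ such that $\rho^\circ=\rho_{k^\circ}$ satisfies $(\rho-2/N)^+\le\rho^\circ\le\Lambda_{i^\circ}$.
\end{lemma}
\begin{proof}
For $1\le h\le k$ we have $r_k-r_h\le\P(\tau_k>h)$ and $c_k\ge c_h\ge\max\{1,h\P(\tau_k>h)\}$. Hence
\begin{equation}\label{e:trunc}
  \rho_k\le\rho_h^++\min\{1/h,\ \P(\tau_k>h)\}.
\end{equation}
Let $k$ be the best cap up to $\min\{K,N\}$. Then $\rho_k\ge0$, and \eqref{e:trunc} with $h=N$, applied to the longer caps, shows that $\rho_k\ge\rho-1/N$.

Put $r_0=c_0=0$ and $U(h)=c_k-c_h$. For $0\le h<k$, the optimality of $k$ gives
\[
  \rho_kU(h)\le r_k-r_h\le\P(\tau_k>h)=U(h)-U(h+1).
\]
Therefore $\P(\tau_k>h)\le U(h)\le Ne^{-\rho_kh}$.

If $k\rho_k\le2\ln N$, take $h=k$. Otherwise take $h=\lceil2\ln N/\rho_k\rceil\le k$, and replace it by $1$ if $\rho_h<0$. By \eqref{e:trunc}, in both cases $\rho_h\ge(\rho_k-1/N)^+$ and $h\rho_k\le2\ln N+1$. The block $i^\circ$ containing $h$ has $2^{i^\circ}<2h$, so $\rho^\circ\le\rho_k\le\Lambda_{i^\circ}$.
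\end{proof}

\begin{lemma}\label{l:conc}
With probability at least $1-N^{-3}$, every completed batch, of accuracy $\e$ on $A\subseteq I_i$, satisfies
\begin{equation}\label{e:good}
  \bigl|(\hr_k-\lambda\hc_k)-(r_k-\lambda c_k)\bigr|\le\e\qquad\text{for all }k\in A\text{ and }\lambda\in[0,3\Lambda_i].
\end{equation}
\end{lemma}
\begin{proof}
Condition on the history before the batch and fix $k$. If $C_0$ is large enough, each of the following fails with probability at most $N^{-5}/3$.
\begin{itemize}[nosep]
\item The average of $Y_k$ is within $\e/4$ of its mean. This follows from Theorem~\ref{t:bias} and Bernstein's inequality for subexponential variables.
\item $3\Lambda_i|\hc_k-c_k|\le\e/2$. This follows from Hoeffding's inequality, since $\Lambda_i\tau_k\le L$.
\item The average of $Q_k(S_D/D)$, if used, is within $\e/4$ of $\int e_k\,d\mu$. This follows from Hoeffding's inequality, since $\|Q_k\|\le2\beta$.
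\end{itemize}
If $Q_k$ is not used, then $\beta\le\e/4$ or $k>L^3$. As $\e>\eta/2\ge N^{-1/2}/2$, Theorem~\ref{t:bias} gives $\|e_k\|\le\e/4$ in both cases. A union bound over at most $N$ caps and $N$ batches concludes the proof.
\end{proof}

\begin{lemma}\label{l:inv}
If \eqref{e:good} always holds, then at the start of every iteration:
\begin{enumerate}[nosep,label=(\alph*)]
\item for each block $j$, $A_j$ is nonempty and $\ell_j\le\max_{k\in A_j}\rho_k^+$;
\item $k^\circ\in A_{i^\circ}$ and $u_{i^\circ}\ge(\ell_{i^\circ}+u_{i^\circ})/2\ge\rho^\circ$;
\item the picked block $i$ has $\rho\le3\Lambda_i$ and, if it has had a batch, $\rho^\circ c_k-r_k\le10\e_i$ for all $k\in A_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially, (a) and (b) hold. Suppose that they have held so far. By (b), a block has $u_i\ge\rho^\circ$ whenever it is picked. At its first pick this gives $\rho\le2\Lambda_i+2/N\le3\Lambda_i$. So \eqref{e:good} applies to it for all $\lambda\in[0,\rho]$.

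Durations within a block differ by a factor of at most $2$ on every sample path. Hence, after a batch, $u_i-\ell_i\le8\e_i/\hc_k$ for all $k\in A_i$. If the block is picked again, each surviving $k$ satisfies $\rho^\circ\le u_i\le(\hr_k+9\e_i)/\hc_k$. With \eqref{e:good}, this proves (c).

It remains to check that a new batch preserves (a) and (b). The cap $k$ attaining $\ell_i$ survives, and \eqref{e:good} with $\lambda=\rho_k^+$ gives $\ell_i\le\rho_k^+$. This is (a). If $i=i^\circ$, then \eqref{e:good} with $\lambda=\rho^\circ$ gives
\[
  (\ell_i+u_i)/2\ge(\hr_{k^\circ}+\e_i)/\hc_{k^\circ}\ge\rho^\circ\ge\ell_i,
\]
which is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Charge $\rho^\circ c_k-r_k$ for each task run with cap $k$, and $\rho^\circ\le1$ for each extra sample. Let $G$ be the expected total charge. At least $N$ samples are drawn, so $R_N\le(2+G^+)/N$. The failure of \eqref{e:good} contributes at most $N^{-3}\cdot N(N+1+D)=\wO(1)$ to $G$. Assume from now on that \eqref{e:good} holds.

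By Lemma~\ref{l:inv}(c), the charge per task is at most $3L+1$ in the first batch of a block, which has accuracy $1$. It is at most $20\e$ in a later batch of accuracy $\e$. Including extra samples, a batch of accuracy $\e$ is therefore charged $\wO(1/\e+\beta^2/\e^2)=\wO(N\psi(\e))$. There are at most $L$ blocks, and each uses each dyadic accuracy at most once. So if all accuracies are at least $\e_0$, the batches are charged $\wO(N\psi(\e_0))$ in total.

All accuracies exceed $\eta/2$. In particular, there is no oversampling if $\beta\le N^{-1/2}/8$. A commitment caused by $\e_i\le\eta$ is charged at most $10\eta$ per task. If the second condition causes a commitment to a cap $h$, then either $i=i^\circ$ and $h=k^\circ$, or $\rho_h^+\ge\ell_i>\rho^\circ$ by Lemma~\ref{l:inv}(a,b). In both cases the charge is nonpositive. Since $\eta\le\psi(\eta)$, we obtain $R_N=\wO(\psi(\eta))$. This proves the theorem if $\Delta\le20\eta$.

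Suppose that $\Delta>20\eta$. Then $k^\circ=k^\star$ and $\rho^\circ=\rho\ge\Delta$. If a block is picked with $\e_i<\Delta/10$, Lemma~\ref{l:inv}(c) gives $A_i=\{k^\star\}$. For $j\ne i$ we then have $\ell_j\le\rho-\Delta\le u_i-\Delta$ and $u_j\le u_i$, so
\[
  (\ell_j+u_j)/2\le u_i-\Delta/2<u_i-4\e_i\le\ell_i,
\]
and the algorithm commits. Thus all batches have accuracy at least $\Delta/20$, and any commitment is to $k^\star$. Hence $R_N=\wO(\psi(\Delta))$.
\end{proof}

\section{A Technical Lemma for Theorem~\ref{t:lower}}\label{s:applower}

We write $y\succeq y'$ if $y\ge m^{-C}y'$. Since $m\ge3$, this notation also absorbs absolute constants.

\begin{lemma}\label{l:hard}
Let $K\ge4s_0$. There are an admissible cap $k\le Cm$ and a number $g\in(0,1)$ with $g\succeq1$ such that the following holds. For each $\e\in(0,g]$ there are distributions $\mu$ and $\mu'$, and also $\mu''$ if $\e\le g\beta$, for which:
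\begin{enumerate}[nosep,label=(\alph*)]
\item under each of them, the gap is at least $g\e$, $\rho\ge g$, and $\rho_l\le\rho-g$ for all $l>k$;
\item the cap $k$ is optimal under $\mu'$ and $\mu''$, but not under $\mu$;
\item $|d\mu'/d\mu-1|\le\e/(2g)$ and $|d\mu''/d\mu-1|\le\e/(2g\beta)$;
\item $\mu''$ and $\mu$ have the same moments up to order $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: a family of distributions.}
Let $p,q$ correspond to the value $\xs$ of Lemma~\ref{l:saddle}. From $B'\le3/4$ we get $s_1\le s_0+6$, so $a_1\le s_0+7$ and $d_1\le4s_0$. Also $W_1\ge1$. Using Lemma~\ref{l:saddle}(iii),
\[
  \xs\,\P_{\xs}\bigl(\text{accept at a time in }(s_0,4s_0]\bigr)\ge\xs\max\bigl\{\tfrac12-p^{s_0},\ qp^{s_0+7}\bigr\}\ge\xs\,qp^7/4\ge\theta
\]
for an absolute constant $\theta\in(0,1)$. Set
\[
  w_0=\theta/100,\qquad w=w_0/(12s_0),\qquad\underline\rho=w/(2s_0).
\]
Let $H=C_1s_0$, where $C_1\ge4$ is an integer absolute constant so large that $2^{2m-H}\le w_0/(8s_0)$. The probability $\P_0(\tau>H)$ is bounded below by a positive absolute constant. For large $m$ this follows from Kolmogorov's inequality, and for bounded $m$ from the alternating path. Put
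\[
  \zeta=\underline\rho\,w_0\,\P_0(\tau>H)/4,\qquad\sigma=\zeta/H^2,\qquad u=w/H.
\]
All these numbers are $\succeq1$, and $\zeta\le w\theta/2$.

Let $\nu$ be the arcsine law on $[-1,1]$, with density $1/(\pi\sqrt{1-x^2})$. For $t\in[w,3/5]$, define
\[
  \mu_t=w\,\delta_{\xs}+w_0\,\delta_0+\zeta\,\nu+t\,\delta_1+(1-w-w_0-\zeta-t)\,\delta_{-1}.
\]
Caps below $s_0$ have ROI zero. For $l\ge s_0$, neither $c_l$ nor $r_l-t$ depends on $t$, so $\rho_l$ is affine in $t$ with slope $1/c_l$. We have $c_{s_0}=s_0$ and $t-\zeta\le r_{s_0}\le t+w+\zeta$, so $\rho_{s_0}\ge\underline\rho$. Finally, the atom at $0$ gives
\begin{equation}\label{e:marg}
  \underline\rho\,(c_l-c_j)\ge4\zeta\quad\text{and}\quad1/c_j-1/c_l\ge\sigma\qquad\text{for }j\le H\text{ and }l>j.
\end{equation}
(For the second inequality it is enough to take $l=j+1$ and use $c_jc_{j+1}\le2H^2$.)

\textbf{Step 2: locating the optimal caps.}
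For $l>H$, Lemma~\ref{l:saddle}(ii) gives $r_l-r_H\le w\P_{\xs}(\tau>H)+\zeta\le2\zeta$. By \eqref{e:marg}, such a cap is strictly worse than the best cap up to $H$. So optimal caps exist and lie in $[s_0,H]$.

For $t\le2w$, the cap $s_0$ is not optimal. Indeed, $0<r_{s_0}\le4w$ and $r_{4s_0}-r_{s_0}\ge w\theta-\zeta\ge w\theta/2$, whence
\[
  r_{4s_0}/r_{s_0}\ge1+\theta/8>1+9w_0\ge1+3(w+w_0+\zeta)\ge c_{4s_0}/c_{s_0}.
\]
For $t=1/2$, the cap $s_0$ is the only optimal one. Indeed, $\rho_{s_0}\ge1/(4s_0)$ and $\P_0(\tau>s_0)\ge3/4$, so for $l>s_0$,
\[
  r_l-r_{s_0}\le2w<3w_0/(16s_0)\le\rho_{s_0}(c_l-c_{s_0}).
\]

Each cap is optimal on a closed interval of values of $t$, possibly empty. Some cap $k$ is therefore optimal on a subinterval of $[w,2w]$ of length at least $u$. Then $s_0<k\le H$. Let $t_0<1/2$ be the last $t$ at which $k$ is optimal, so that $k$ is optimal on $[t_0-u,t_0]$.

Comparing $k$ with $k-1$ at $t_0$ and using \eqref{e:marg},
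\[
  4\zeta\le\rho\,(c_k-c_{k-1})\le r_k-r_{k-1}\le w\,\P_{\xs}(\text{accept at time }k)+\zeta .
\]
So $k=d_b$ for some $b$, and Lemma~\ref{l:saddle} gives $W_b4^{-k}\succeq\beta$. Define
\[
  A=\frac{4H\beta}{\zeta\,W_b4^{-k}}\in[1,m^C],\qquad g=\frac{\sigma u}{8A}.
\]

We record two consequences of the slope bound in \eqref{e:marg}. First,
\begin{equation}\label{e:long}
  \rho_l\le\rho_k-\sigma u/2\qquad\text{for all }l>k\text{ and }t\ge t_0-u/2.
\end{equation}
Second, if one cap is optimal throughout $[t-y,t+y]$, then $\mu_t$ has gap at least $\sigma y$. To see this, compare it with longer caps at $t-y$ and with shorter caps at $t+y$, and use $\sigma\le\underline\rho$ for caps below $s_0$.

\textbf{Step 3: the distributions $\mu$ and $\mu'$.}
Some cap is optimal on a subinterval of $[t_0,t_0+\e]$ of length $\e/H$. Let $t_1>t_0$ be its midpoint, and set $\mu=\mu_{t_1}$ and $\mu'=\mu_{t_0-\e}$. Their gaps are at least $\sigma\e/(2H)\ge g\e$. The rest of (a) and (b) follows from \eqref{e:long} and the definition of $t_0$.

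The two distributions differ by moving mass at most $2\e$ between two atoms of mass at least $w$. So $|d\mu'/d\mu-1|\le2\e/w\le\e/(2g)$. Since all slopes lie in $[0,1]$, we also have $\rho-\rho_k\le\e$ under $\mu$.

\textbf{Step 4: the distribution $\mu''$.}
Let $\e\le g\beta$ and $\xi=A\e/\beta$. Then $\xi\le\sigma u/8$ and $\xi\le\e/(2g\beta)$. Define
\[
  d\mu''=d\mu+(-1)^b\,\xi\,\zeta\,T_{k+1}\,d\nu .
\]
We have $|T_{k+1}|\le1$, and $T_{k+1}$ is orthogonal in $L^2(\nu)$ to all polynomials of degree at most $k$. So $\mu''$ is a probability distribution satisfying (c) and (d). In particular, passing from $\mu$ to $\mu''$ changes neither $c_k$ nor the ROI of any cap below $k$.

The coefficient of $x^{k+1}$ in $f_k$ is $(-1)^bW_b2^{-k}$, and $\int x^{k+1}T_{k+1}\,d\nu=2^{-k-1}$. Hence $r_k$ increases by $\xi\zeta W_b4^{-k}/2=2H\e$, and $\rho_k$ increases by at least $2\e$. So $k$ now beats every shorter cap by at least $\e$.

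For $l>k$, the reward $r_l$ changes by at most $\xi$ and the cost $c_l$ by at most $\xi c_l$. Thus $\rho_l$ changes by at most $2\xi\le\sigma u/4$. By \eqref{e:long}, $k$ still beats every longer cap by at least $\sigma u/4\ge g$. This proves (a) and (b) for $\mu''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take $k$ and $g$ from Lemma~\ref{l:hard}. Let $\Delta\le g^2$ and $\e=\max\{\Delta/g,\,g\eta\}\le g$. The distributions given by the lemma then have gap at least $\Delta$.

Fix an agent. Under $\mu$, let $T$ be the expected total number of samples, and let $G=\rho T-\E[\text{total value accepted}]$, so that $R_N=G/T$. Define $G'$ and $G''$ in the same way under $\mu'$ and $\mu''$.

A task run with $\pi_l$ contributes $c_l(\rho-\rho_l)\ge0$ to $G$. Each extra sample, and each sample in a task committed to rejection, contributes $\rho$. By Lemma~\ref{l:hard}(a), this has two consequences. First, every task not run with the optimal policy contributes at least $g\e$. Second, if $V$ counts all samples drawn after the $k$-th sample of their task, then $\E[V]\le G/g$. Therefore $T\le kN+G/g$, and
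\begin{equation}\label{e:ratio}
  R_N\ge\tfrac12\min\{G/(kN),\ g\}.
\end{equation}
The same statements hold under $\mu'$ and $\mu''$.

Let $\widetilde\mu$ be either alternative, with corresponding quantity $\widetilde G$, and let $\xi\le1/2$ be its bound in Lemma~\ref{l:hard}(c). Condition on the past and on the agent's internal randomness. The string observed in the next task has a likelihood ratio $\mathcal L\in[1-\xi,1+\xi]$ of $\widetilde\mu$ to $\mu$, with mean $1$ under $\mu$. So this task contributes
\[
  \E[\mathcal L-1-\ln\mathcal L]\le\xi^2\,\P(\mathcal L\ne1)
\]
to the Kullback--Leibler divergence $\mathrm{KL}_n$ between the histories of the first $n$ tasks under $\mu$ and $\widetilde\mu$.

The Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS} states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for all probability measures $P,Q$ and events $E$. Apply it to the event that $\pi_k$ is run in at least half of the first $n$ tasks. By Lemma~\ref{l:hard}(b),
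\begin{equation}\label{e:bh}
  G+\widetilde G\ge\tfrac14\,g\,\e\,n\,e^{-\mathrm{KL}_n}.
\end{equation}

For $\mu'$, take $n=\min\{N,\lfloor\xi^{-2}\rfloor\}$. Then $\mathrm{KL}_n\le1$, and
\[
  G+G'\succeq\min\{\e N,\ 1/\e\}.
\]
For $\mu''$, take $n=N$. By Lemma~\ref{l:hard}(d), $\mathcal L=1$ on strings of length at most $k$. Hence $\mathrm{KL}_N\le\xi^2\E[V]\le\xi^2G/g$. Either $G\ge g/\xi^2$, or $\mathrm{KL}_N\le1$ in \eqref{e:bh}. In both cases,
\[
  G+G''\succeq\min\{\e N,\ \beta^2/\e^2\}.
\]
If $\mu''$ is not available, then $\e>g\beta$, so $1/\e\succeq\beta^2/\e^2$ and the first bound suffices.

By \eqref{e:ratio}, one of the distributions has $R_N\succeq\min\{\e,\psi(\e)\}$. Finally, $\e$ is within a factor $1/g$ of $\bar\e=\max\{\Delta,\eta\}$, and $\psi(\bar\e)\le2\bar\e$. Hence $R_N\succeq\psi(\bar\e)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACDK} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren. Online learning with feedback graphs: Beyond bandits. \emph{COLT}, 2015.

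\bibitem{BFPRS} G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari. Partial monitoring: Classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39, 2014.

\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.

\bibitem{CES} S.~Cayci, A.~Eryilmaz, and R.~Srikant. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081, 2020.

\bibitem{CCMP} N.~Cesa-Bianchi, T.~Cesari, Y.~Mansour, and V.~Perchet. ROI maximization in stochastic online decision-making. \emph{NeurIPS}, 2021. arXiv:1905.11797.

\bibitem{DeG} M.~H. DeGroot. Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics}, 30, 1959.

\bibitem{GMS} M.~A. Girshick, F.~Mosteller, and L.~J. Savage. Unbiased estimates for certain binomial sampling problems with applications. \emph{Annals of Mathematical Statistics}, 17, 1946.

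\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem{Rob} H.~Robbins. The $u,v$ method of estimation. In \emph{Statistical Decision Theory and Related Topics IV}. Springer, 1988.

\bibitem{SBCA} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. \emph{ICML}, 2014.

\bibitem{TKV} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.

\bibitem{VKVK} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.

\end{thebibliography}

\end{document}
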